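# Optimal Sketches for the ℓ_p Distance to an Unknown Subspace

Claude

*Autonomous unpublished manuscript*

**Abstract**

A point $a\in\mathbb R^d$ is compressed to a short sketch. Afterwards a $j$-dimensional subspace is revealed, and the $\ell_p$ distance from $a$ to it must be estimated within a factor $1\pm\epsilon$. We determine the necessary sketch size for every fixed $1\le p\le2$, up to polylogarithmic factors. We prove the following.

- The optimal size is $j/\epsilon^2$ for $p=1$, $j/\epsilon+1/\epsilon^2$ for $1<p<2$, and $j+1/\epsilon^2$ for $p=2$. The upper bounds use linear sketches, and the lower bounds hold for arbitrary ones.
- For $1<p<2$, an oblivious sketch with $O(j\epsilon^{-1}\log(1/\epsilon))$ rows solves $\ell_p$ regression in $j$ variables. Earlier oblivious sketches depend at least quadratically on $1/\epsilon$.
- Regression in a turnstile stream takes $\tilde\Theta(j^2/\epsilon^2)$ bits for $p=1$ and $\tilde\Theta(j^2/\epsilon)$ bits for $1<p<2$. For these $p$, in contrast to $p=2$, estimating the optimal cost is never substantially easier than finding a solution.

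## 1 Introduction

Data often has to be summarized before anyone knows which model will be fitted to it. For linear models, this means storing a small representation of a point from which its distance to a subspace, named only later, can be estimated.

Feldman, Monemizadeh, Sohler and Woodruff [7, Section 7.2] posed this task as *distance to subspace approximation*. Their algorithm sketches each input point separately, using $\tilde O(j^3/\epsilon^2)$ bits per point. When the subspace arrives, it solves an $\ell_p$ regression problem for every point and reports the costs.

We ask how many bits a point really needs, and whether estimating the distance requires as much information as solving the regression problem. In related settings a cost is much cheaper to sketch than a solution [4, 15]. For the Euclidean distance to a subspace, a Gaussian sketch with $O(j+1/\epsilon^2)$ rows gives the distance, while finding a nearest point takes about $j/\epsilon$ rows. We show that $p=2$ is the only exponent in $[1,2]$ with such a saving.

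**Application scenarios.** A client holds a long vector of measurements and sends a single message. A server later selects $j$ features and wants to know how well they explain the measurements under a robust loss. The server may also want the coefficients. If the features themselves arrive as a stream of updates, this becomes streaming regression [7, Section 7.1].

**Results and relation to previous work.** Table 1 gives the optimal sizes.

| | $p=1$ | $1<p<2$ | $p=2$ |
|---|---|---|---|
| Distance | $j/\epsilon^2$ | $j/\epsilon+1/\epsilon^2$ | $j+1/\epsilon^2$ |
| Nearest point | $j/\epsilon^2$ | $j/\epsilon$ | $j/\epsilon$ |

Table 1: Optimal sketch size, up to polylogarithmic factors.

- We obtain the upper bounds in the middle column. The best earlier bound we know for $1\le p<2$ is $\tilde O(j/\epsilon^2)$. It follows by applying Indyk's stable sketch [10] to a whole subspace, as done by Backurs et al. [1] and Ban et al. [2]. Musco, Musco, Woodruff and Yasuda [18] solve regression for $1<p<2$ from $\tilde O(j/\epsilon)$ coordinates of $a$, but they choose the coordinates after seeing the subspace. Li, Lin and Woodruff [14] obtain a leading term linear in $1/\epsilon$ with an interactive protocol.

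- We prove lower bounds of $\tilde\Omega(j/\epsilon^2)$ for $p=1$ and $\tilde\Omega(j/\epsilon)$ for $1<p<2$ when the output is only the distance. Standard reductions give $\Omega(j+1/\epsilon^2)$. Lower bounds of the orders in the second row are known for distributed regression [14], where the output has $j$ coordinates. We include a short proof of the version that we need. The subspace sketch lower bounds of [16] concern a different problem, in which a whole matrix is compressed.

- We show that turnstile regression, and the estimation of its cost, take $j$ times the space in Table 1. For finding a solution with $p<2$, the earlier upper bound was $\tilde O(j^2/\epsilon^2)$. The lower bounds of [14] are of order $j^2+j/\epsilon^2$ for $p=1$ and $j^2+j/\epsilon$ for $p>1$.

The Euclidean column is not new. Its first entry is folklore, and Euclidean regression was settled by Sarlós [21] and by Clarkson and Woodruff [5]. All our bounds concern space. For $p<2$ our decoder solves a non-convex problem in $j$ variables, and we do not claim that it runs in polynomial time.

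**Techniques.** For the upper bound we keep the usual $p$-stable sketch and change the decoder. It maximizes the average of $e^{-t^2/2}$ over the coordinates $t$ of the sketched residual. This loss is a Gaussian mixture of the cosines used by Kane, Nelson and Woodruff [12]. Our main inequality says that, when a candidate is compared with the optimum, the variance of the comparison is at most a constant times the candidate's excess cost. Such an inequality gives fast convergence by a standard argument from learning theory [17]. The idea of using the convexity of $\ell_p$ to save a factor $1/\epsilon$ appears in [18].

For the lower bound, the subspace splits some of the coordinates into $j$ blocks that the sketch cannot anticipate. The contribution of a block to the distance is a function of a sum of signs. We perturb the distribution of this sum by a rapidly oscillating cosine. A short sketch cannot detect the perturbation, by the Fourier method developed for hidden matchings and partitions [8, 23, 6]. The distance does detect it, provided that the limiting cost of a block is not a polynomial. A similar principle underlies the estimation of non-smooth functionals in statistics [13, 3]. For $p=1$ the cost of a block is governed by an absolute value. For $1<p<2$ it is asymptotically quadratic, and we add one suitably weighted coordinate per block to make it non-polynomial.

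### 1.1 Preliminaries

We fix $p\in[1,2]$ and write $\|\cdot\|$ for the $\ell_p$ norm. The letters $c,C$ denote positive constants that depend only on $p$ and may change between occurrences. We assume that $1\le j<d$ and that $\epsilon$ is smaller than a constant depending on $p$. Inputs have integer entries of absolute value at most $\Delta$. A tilde hides factors polynomial in $\log(d\Delta/\epsilon)$. The letter $G$ denotes a standard normal variable, and mutual information is measured in bits.

DEFINITION 1.1. *An encoder maps $a\in\mathbb Z^d$ to a string, the* sketch. *A decoder receives the sketch and a matrix $V\in\mathbb Z^{d\times j}$ with column span $F$. The two share random coins. Let $\operatorname{dist}(a,F)=\min_x\|a-Vx\|$.*

- *In the* distance problem *the decoder outputs a number in $(1\pm\epsilon)\operatorname{dist}(a,F)$.*
- *In the* nearest point problem *it outputs $x$ with $\|a-Vx\|\le(1+\epsilon)\operatorname{dist}(a,F)$.*

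*For every fixed $(a,V)$, it must succeed with probability at least $2/3$.*

THEOREM 1.1. *Let $T$ be the entry of Table 1 for either problem.*

*(a) The problem has a linear sketch $Sa$ with $O(T\log(1/\epsilon))$ entries of $O(\log(d\Delta/\epsilon))$ bits each. The decoder needs only $Sa$ and $SV$.*

*(b) If $d,\Delta\ge(j/\epsilon)^C$, every sketch for the problem has $\Omega(T/\log^{C}(2j))$ bits.*

We use two standard inequalities. The first combines [9, Proposition 2.1] with the covering bound of [22, Theorem 2.6.7].

LEMMA 1.1. ([9, 22]) *Let $\mathcal G$ be a pointwise separable class of $[0,1]$-valued functions whose subgraphs have VC dimension at most $k$, where $k\ge1$. Let $g_0$ be a fixed $[0,1]$-valued function, and let $\xi,\xi_1,\dots,\xi_m$ be i.i.d. Suppose that $\mathbf E(g-g_0)^2(\xi)\le v\le1$ for all $g\in\mathcal G$. Then, with $\lambda=k\ln(2/v)/m$,*
$$\mathbf E\sup_{g\in\mathcal G}\Big|\frac1m\sum_{t=1}^m(g-g_0)(\xi_t)-\mathbf E(g-g_0)(\xi)\Big|\le C(\sqrt{v\lambda}+\lambda).$$

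For functions on $\{\pm1\}^N$, expectations, densities and Fourier coefficients refer to the uniform measure.

LEMMA 1.2. (HYPERCONTRACTIVITY, SEE [20]) *For $f:\{\pm1\}^N\to\mathbb R$ and $0\le\rho\le1$,*
$$\sum_{R\subseteq[N]}\rho^{|R|}\hat f(R)^2\le\big(\mathbf E|f|^{1+\rho}\big)^{2/(1+\rho)}.$$

## 2 Sketches for the Nearest Point and the Distance

In this section we prove Theorem 1.1(a). A *stable matrix* has independent entries with characteristic function $e^{-|t|^p}$. Each of its rows $\xi$ satisfies
$$\mathbf E e^{i\langle\xi,r\rangle}=\varphi(r):=e^{-\|r\|^p}.$$
Let $K(t)=e^{-t^2/2}=\mathbf Ee^{iGt}$. Then
$$\mathbf EK(\langle\xi,r\rangle)=\Psi(\|r\|),\qquad\text{where }\Psi(t)=\mathbf Ee^{-|G|^pt^p}.$$
The derivative of $\Psi$ is continuous and negative on $(0,\infty)$. Hence
$$\Psi(t)-\Psi(t')\ge c(t'-t)\qquad\text{for }\tfrac12\le t\le t'\le3.\tag{2.1}$$
For $z\in\mathbb R^m$ define
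$$M(z)=\frac1m\sum_{t=1}^mK(z_t),\qquad\operatorname{est}(z)=\inf\{\sigma>0:M(z/\sigma)\ge\Psi(1)\}.$$

Our decoder uses two independent stable matrices. The matrix $S_0$ finds the scale of the distance, and $S_1$ selects the solution.

> NEAREST$(S_0a,\,S_0V,\,S_1a,\,S_1V)$
>
> 1. $\sigma\leftarrow\inf_x\operatorname{est}(S_0(a-Vx))$.
> 2. If $\sigma=0$, return an $x$ with $S_0(a-Vx)=0$.
> 3. Among all $x$ with $\operatorname{est}(S_0(a-Vx))\le2\sigma$, return one that maximizes $M(S_1(a-Vx)/\sigma)$ up to an additive error $c_0\epsilon$.

THEOREM 2.1. *Let $1<p\le2$. Suppose that $S_0$ has $Cj$ rows and $S_1$ has $Cj\epsilon^{-1}\ln(1/\epsilon)$ rows, where $C$ is large enough, and that the constant $c_0$ is small enough. Then* NEAREST *solves the nearest point problem with probability at least $0.98$.*

The proof needs two lemmas. Note first that if $r$ ranges over a $k$-dimensional space, the subgraphs of the functions $\xi\mapsto K(\langle\xi,r\rangle)$ have VC dimension $O(k)$. Indeed, for $0<t<1$ the condition $t<K(\langle\xi,r\rangle)$ reads $|\langle\xi,r\rangle|<\sqrt{2\ln(1/t)}$. After a change of the variable $t$, this is an intersection of two halfspaces in $k+1$ dimensions.

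LEMMA 2.1. *Let $1\le p\le2$ and $0<\eta\le1/2$, and let $E$ be a $k$-dimensional subspace. A stable matrix $S$ with $Ck/\eta^2$ rows satisfies, with probability at least $0.99$,*
$$\operatorname{est}(Sr)\in(1\pm\eta)\|r\|\qquad\text{for all }r\in E.$$

*Proof.* Apply Lemma 1.1 with $g_0=0$ and $v=1$, followed by Markov's inequality. With probability $0.99$ we get $|M(Sr)-\Psi(\|r\|)|\le c'\eta$ for all $r\in E$, where $c'$ can be made as small as we like by increasing $C$.

Let $r\ne0$. By (2.1), $M(Sr/\sigma)$ is at least $\Psi(1)+c\eta$ at $\sigma=(1+\eta)\|r\|$, and at most $\Psi(1)-c\eta$ at $\sigma=(1-\eta)\|r\|$. Since $M(Sr/\sigma)$ is nondecreasing in $\sigma$, the claim follows. Also $\operatorname{est}(0)=0$. □

The next lemma is the source of the improved dependence on $\epsilon$.

LEMMA 2.2. *Let $1<p\le2$. Let $y$ have minimum norm in an affine subspace, and let $r$ be any point of that subspace. Then*
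$$\mathbf E\big(K(\langle\xi,r\rangle)-K(\langle\xi,y\rangle)\big)^2\le C\,(\|r\|^p-\|y\|^p).$$

*Proof.* Put $\delta=\|r\|^p-\|y\|^p$, $u=(r+y)/2$ and $w=(r-y)/2$. Since $u$ lies in the affine subspace, $\|y\|\le\|u\|\le\|r\|$.

Let $G'$ be an independent copy of $G$. The variables $\alpha=G+G'$ and $\beta=G-G'$ are independent centered normals, and
$$\mathbf E\,K(\langle\xi,r\rangle)K(\langle\xi,y\rangle)=\mathbf E\varphi(Gr+G'y)=\mathbf E\varphi(\alpha u+\beta w).$$
Expand the square and use the symmetry of $\beta$. The quantity to be bounded becomes
$$\mathbf E\big[\varphi(\alpha r)+\varphi(\alpha y)-2\varphi(\alpha u)\big]+\mathbf E\big[2\varphi(\alpha u)-\varphi(\alpha u+\beta w)-\varphi(\alpha u-\beta w)\big].\tag{2.2}$$
We have $\varphi(\alpha r)\le\varphi(\alpha u)$ and $\varphi(\alpha y)-\varphi(\alpha u)\le|\alpha|^p\delta$. So the first expectation is at most $C\delta$.

For the second, define
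$$J(u,w)=\|u+w\|^p+\|u-w\|^p-2\|u\|^p\ge0.$$
The inequality $e^{-t_0}-e^{-t}\le e^{-t_0}(t-t_0)$, used twice with $t_0=\|\alpha u\|^p$, bounds the second bracket in (2.2) by $J(\alpha u,\beta w)$.

The function $|1+t|^p+|1-t|^p-2$ is continuous and is positive for $t\ne0$. It is asymptotic to $p(p-1)t^2$ at zero and to $2|t|^p$ at infinity. Therefore the contribution of coordinate $l$ to $J(u,w)$ is within constant factors of
$$\min\{|u_l|^{p-2}w_l^2,\ |w_l|^p\},$$
read as $|w_l|^p$ when $u_l=0$. Comparing coordinates gives, for $\alpha\neq0$,
$$J(\alpha u,\beta w)\le C\big(|\alpha|^{p-2}\beta^2+|\beta|^p\big)J(u,w).$$
The factor in parentheses has finite expectation because $p>1$. Finally,
$$J(u,w)=\|r\|^p+\|y\|^p-2\|u\|^p\le\delta.\qquad\square$$

*Proof.* [of Theorem 2.1] Condition on the event of Lemma 2.1 for $S_0$, with $\eta=0.1$ and $E$ the span of $a$ and $F$. Then $\sigma\in(1\pm0.1)\operatorname{dist}(a,F)$. If $\sigma=0$, Step 2 returns an exact solution. Otherwise rescale so that $\sigma=1$.

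Let $y$ be the optimal residual. It is admissible in Step 3, and every admissible residual $r=a-Vx$ has norm in $[1/2,3]$. For $l\ge0$, let $\mathcal R_l$ be the set of admissible residuals with
$$2^l\epsilon\|y\|<\|r\|-\|y\|\le2^{l+1}\epsilon\|y\|.$$
For $r\in\mathcal R_l$, the variable $K(\langle\xi,r\rangle)-K(\langle\xi,y\rangle)$ has mean at most $-c_12^l\epsilon$ for a constant $c_1>0$, by (2.1). Its second moment is at most $\min\{1,C2^l\epsilon\}$, by Lemma 2.2.

Suppose $S_1$ has $Lj\epsilon^{-1}\ln(1/\epsilon)$ rows. By Lemma 1.1, the largest deviation of $M(S_1r)-M(S_1y)$ from its mean over $\mathcal R_l$ has expectation at most $C2^{l/2}\epsilon/\sqrt L$. It therefore exceeds $c_12^l\epsilon/2$ with probability at most $C2^{-l/2}/\sqrt L$. For a large constant $L$, these probabilities sum to at most $0.01$.

Outside these events, every admissible $r$ with $\|r\|>(1+\epsilon)\|y\|$ satisfies
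$$M(S_1r)\le M(S_1y)-c_1\epsilon/2.$$
If $c_0\le c_1/4$, no such residual is selected. □

*Proof.* [of Theorem 1.1(a)] For $p=1$, Lemma 2.1 with $\eta=\epsilon/4$ estimates the norms of all residuals at once, which solves both problems.

For $p>1$, Theorem 2.1 solves the nearest point problem. To get the distance, run it with accuracy $\epsilon/3$. Then estimate the norm of the returned residual with an independent stable matrix, using Lemma 2.1 with $k=1$ and $\eta=\epsilon/3$. This adds $O(1/\epsilon^2)$ rows.

For the distance with $p=2$, take a standard Gaussian matrix $S$ with $m=C(j+1/\epsilon^2)$ rows. The optimal residual $y$ is orthogonal to $F$, so $Sy$ is independent of $SV$. Hence $\min_x\|Sa-SVx\|^2$ is distributed as $\|y\|^2$ times a chi-square variable with $m-\operatorname{rank}(SV)$ degrees of freedom. Chebyshev's inequality gives the estimate.

It remains to bound the precision. With probability $0.99$, all entries of a sketching matrix with $m$ rows are $O(md)$. Round them to multiples of $\gamma=c\epsilon/d$. Since $K$ is $1$-Lipschitz, this changes $M(Sr)$ by at most $\gamma d\|r\|$. The proofs above use $M(Sr)$ only for $\|r\|\le3$, after scaling, and they have slack $\Omega(\epsilon)$. So they survive the rounding.

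In the Gaussian case, $\|Sr\|\ge\sqrt m\|r\|/2$ holds on the span of $a$ and $F$ with probability $0.99$. Rounding changes $\|Sr\|$ by at most $\gamma\sqrt{md}\,\|r\|$. This is a relative error of at most $2c\epsilon$, and it preserves the rank of $SV$.

In all cases $Sa/\gamma$ is an integer vector with entries of $O(\log(d\Delta/\epsilon))$ bits. □

## 3 Subspaces with Hidden Blocks

In this section we construct the hard instances and bound what a short sketch reveals about them.

Fix a block size $s$ with $js\ge300$, and let $N=200js$. Let $X$ be uniform in $\{\pm1\}^N$. The input point is $a=(X,0)\in\mathbb Z^{N+j}$, padded with zeros if $d$ is larger. Let $\Pi$ denote its sketch together with the shared coins. The length of the sketch is at least $I(X;\Pi)$.

The query depends on a probability density $\nu$ on $\{\pm1\}^{j\times s}$ and an integer $w\ge0$.

> HIDDENBLOCKS$(X,\nu,w)$
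>
> 1. Pick a uniform injection $\iota:[j]\times[s]\to[N]$ and a matrix $Z$ with density $\nu$, independently of each other and of $(X,\Pi)$.
> 2. $Y_{b,l}\leftarrow X_{\iota(b,l)}Z_{b,l}$ for all $b\in[j]$ and $l\in[s]$.
> 3. Return the matrix $V$ whose column $b$ has $Y_{b,l}$ in position $\iota(b,l)$ for each $l$, has $w$ in position $N+b$, and is zero elsewhere.

The decoder's view is determined by $(\Pi,\iota,Y)$. The columns of $V$ have disjoint supports, so
$$\|a-Vx\|^p=N-js+\sum_{b=1}^jQ_b(x_b),\qquad Q_b(v)=\sum_{l=1}^s|1-Z_{b,l}v|^p+|wv|^p.\tag{3.1}$$
In particular, $\operatorname{dist}(a,F)^p\le N$. Define
$$\operatorname{Stab}(\nu)=\sum_R100^{-|R|}\hat\nu(R)^2.$$

LEMMA 3.1. *Suppose that $I(X;\Pi)\le js/200$. Let $U$ be uniform in $\{\pm1\}^{j\times s}$ and independent of everything else. The total variation distance between $(\Pi,\iota,Y)$ and $(\Pi,\iota,U)$ is at most*
$$0.02+\tfrac12\sqrt{\operatorname{Stab}(\nu)-1}.$$

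*Proof.* Let $f_\Pi$ be the conditional density of $X$ given $\Pi$, and let $k=js/2$. The variable $\log_2f_\Pi(X)$ has mean $I(X;\Pi)$. Its negative part has mean at most $1$, since $t\log_2(1/t)\le1$. Hence
$$\mathbf{Pr}[f_\Pi(X)>2^{k-1}]\le\frac{I(X;\Pi)+1}{k-1}\le0.02.$$
Remove the mass of $f_\Pi$ on the points where it exceeds $2^{k-1}$, and spread this mass uniformly over the cube. This changes the joint distribution by at most $0.02$ in total variation. Each resulting conditional density $f$ is bounded by $2^k$.

Fix such an $f$. We have $\mathbf Ef^{1+\rho}\le2^{k\rho}$. For $1\le t\le js$, Lemma 1.2 with $\rho=t/(js)$ gives
$$\sum_{|R|=t}\hat f(R)^2\le\rho^{-t}2^{2k\rho}=(2js/t)^t.$$
If $R\subseteq[j]\times[s]$ has size $t$, then $\iota(R)$ is a uniform $t$-subset of $[N]$. Since $\binom Nt\ge(N/t)^t$,
$$\mathbf E_\iota\,\hat f(\iota(R))^2\le(2js/N)^t=100^{-t}.$$

Given $\iota$, the density of $Y$ has Fourier coefficients $\hat f(\iota(R))\hat\nu(R)$. By Parseval's identity, its squared $L_2$ distance from the constant $1$ has expectation at most $\operatorname{Stab}(\nu)-1$. The Cauchy–Schwarz inequality completes the proof. □

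## 4 Lower Bounds

In this section we prove Theorem 1.1(b). The two main bounds are stated in terms of information, which is the form needed in Section 5. They allow the encoder to use private coins as well. We write
$$u_b=\frac1{\sqrt s}\sum_{l=1}^sZ_{b,l},\qquad(B,\kappa)=\begin{cases}(\sqrt s,\,1)&p=1,\\(1,\,2)&p>1.\end{cases}$$
The quantity $B$ is the scale on which the optimal cost of a block fluctuates.

### 4.1 The nearest point

THEOREM 4.1. *For a suitable $s\le1/\epsilon^2$, every sketch for the nearest point problem has $I(X;\Pi)=\Omega(j/\epsilon^2)$ if $p=1$, and $I(X;\Pi)=\Omega(j/\epsilon)$ if $1<p\le2$.*

*Proof.* Let $s$ be the largest odd integer below $c/\epsilon^2$ if $p=1$, and below $c/\epsilon$ otherwise. Take $w=0$ and $Z$ uniform. We show that the output $x$ predicts the signs of the $u_b$.

By convexity, $Q_b(v)\ge s-p\sqrt s\,u_bv$. So $Q_b(x_b)\ge s$ whenever $u_bx_b\le0$. On the other hand, $\min Q_b=s-\sqrt s|u_b|$ for $p=1$. For $p>1$, Jensen's inequality at $v=u_b/\sqrt s$ gives
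$$\min Q_b\le s(1-u_b^2/s)^{p/2}\le s-u_b^2/2.$$
Thus a block with $|u_b|\ge0.01$ and $u_bx_b\le0$ costs at least $B/20000$ more than its optimum.

For a correct output, the total excess in (3.1) is at most $3\epsilon N$. If $c$ is small, there are therefore at most $0.01j$ such blocks. Also $\mathbf{Pr}[|u_b|<0.01]\le0.01$, because $s$ is large when $\epsilon$ is small. Averaging over the blocks gives a fixed $b$ with
$$\mathbf{Pr}[u_bx_b>0]\ge2/3-0.02.$$

Conditioned on either sign of $u_b$, the matrix $Z$ has density $1\pm\operatorname{sign}(u_b)$, whose value of $\operatorname{Stab}$ is at most $1.01$. Suppose that $I(X;\Pi)\le js/200$. By Lemma 3.1, both conditional views are within $0.07$ of the same distribution. The sign can then be predicted with probability at most $0.57$, a contradiction. □

### 4.2 The distance

The preceding proof reads $j$ signs from the output. An estimate of the distance is a single number, so a different argument is needed.

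THEOREM 4.2. *Let $j\ge C$ and $\epsilon\le(\ln j)^{-10}$. For a suitable $s\le1/\epsilon^2$, every sketch for the distance problem has*
$$I(X;\Pi)=\begin{cases}\Omega\big(j/(\epsilon^2\log^2j)\big)&p=1,\\[2pt]\Omega\big(j/(\epsilon\log^{3/2}j)\big)&1<p<2.\end{cases}$$

We first identify the limiting cost of a block. Define $H(x)=|x|$ for $p=1$. For $1<p<2$, define
$$H(x)=\max_{y\in\mathbb R}\Big(pxy-\tbinom p2y^2-|y|^p\Big),\qquad\text{where }\tbinom p2=\frac{p(p-1)}2.$$

LEMMA 4.1. *Let $1\le p<2$ and $\tau\ge1$. Take $w=0$ if $p=1$, and $w=\tau^{1-2/p}\sqrt s$ otherwise. Put $\Phi(u)=\tau^{-\kappa}H(\tau u)$. Then:*

*(i) $H$ is even and continuous, grows at most quadratically, and is not a polynomial.*

*(ii) $\Phi$ is convex, $\Phi(0)=0$, and $|\Phi'(u)|\le C(1+|u|)$ almost everywhere.*

*(iii) $\big|\min_vQ_b(v)-s+B\,\Phi(u_b)\big|\le Cu_b^4/s$.*

*Proof.* For $p=1$ we have $\Phi(u)=|u|$ and $\min Q_b=s-\sqrt s|u_b|$, so all three claims hold. Assume $1<p<2$.

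The function $H$ is even and convex, and it is positive away from zero. Dropping either of the two subtracted terms in its definition gives
$$0\le H(x)\le C\min\{x^2,\ |x|^{p/(p-1)}\}.$$
Since $p/(p-1)>2$, the only polynomial satisfying this bound is zero. This proves (i). Convexity and $0\le H(x)\le Cx^2$ imply $|H'(x)|\le C|x|$, which proves (ii).

For (iii), write $u=u_b$. Then
$$Q_b(v)=s\,\frac{|1+v|^p+|1-v|^p}2-\sqrt s\,u\,\frac{|1+v|^p-|1-v|^p}2+|wv|^p.$$
We compare this with
$$\widetilde Q(v)=s+\tbinom p2sv^2-p\sqrt s\,uv+|wv|^p.$$
The substitution $v=y/(\tau\sqrt s)$ shows that $\min\widetilde Q=s-\Phi(u)$.

Both functions are convex and equal $s$ at zero. For $|v|\le1/2$, both are at least $s+csv^2-C\sqrt s|uv|$. Put $v_0=C_1|u|/\sqrt s$ for a large constant $C_1$.

If $v_0\le1/2$, both minima are attained in $[-v_0,v_0]$. On this interval, Taylor's theorem gives
$$|Q_b(v)-\widetilde Q(v)|\le C\big(sv^4+\sqrt s\,|u||v|^3\big)\le Cu^4/s.$$

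If $v_0>1/2$, then $u^4/s\ge cs$. In this case (iii) follows from $0\le\min Q_b\le s$ and $\Phi(u)\le Cu^2\le Cs$. □

At $p=2$ the same construction gives a quadratic $H$, and the next lemma does not apply.

LEMMA 4.2. *Let $H$ be as in Lemma 4.1(i). There are constants $c,\omega_0>0$ such that, for every sufficiently large $\tau$, some $\omega\in[\omega_0,2\omega_0]$ satisfies*
$$\big|\operatorname{Cov}\big(H(\tau G),\cos(\omega\tau G)\big)\big|\ge c/\tau.$$

*Proof.* A tempered distribution whose Fourier transform is supported in $\{0\}$ is a polynomial. Since $H$ is even and is not a polynomial, the support of $\widehat H$ contains a positive point. So there are $\omega_0>0$ and a smooth function $\psi$, compactly supported in $(\omega_0,2\omega_0)$, with $\langle\widehat H,\psi\rangle\ne0$.

Let $H_\tau(x)=H(x)e^{-x^2/(2\tau^2)}$. By dominated convergence, $H_\tau\to H$ as tempered distributions when $\tau\to\infty$. Thus $\int\widehat{H_\tau}\psi$ tends to a nonzero limit. For every large $\tau$, it follows that $|\widehat{H_\tau}(\omega)|\ge c$ for some $\omega\in[\omega_0,2\omega_0]$. Now
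$$\widehat{H_\tau}(\omega)=\int H_\tau(x)\cos(\omega x)\,dx=\tau\sqrt{2\pi}\;\mathbf E[H(\tau G)\cos(\omega\tau G)].$$
The product of the two means is $O(\tau^2e^{-\omega_0^2\tau^2/2})=o(1/\tau)$, and the claim follows. □

*Proof.* [of Theorem 4.2]

**Parameters.** Let $\tau_1=2\sqrt{\ln j}/\omega_0$, and let $c_2$ be a small constant to be fixed below.

- For $p=1$, set $s=\lfloor c_2/(\epsilon^2\tau_1^4)\rfloor$, $w=0$ and $\tau=\tau_1$.
- For $p>1$, set $s=\lfloor c_2/(\epsilon\tau_1^3)\rfloor$ and $w=\lfloor\tau_1^{1-2/p}\sqrt s\rfloor$. Define $\tau$ by $w=\tau^{1-2/p}\sqrt s$.

We take $j$ large after fixing $c_2$. The assumption on $\epsilon$ gives $s=\Omega(\tau_1^{17})$. In the second case this implies $w\ge1$, and hence $\tau_1\le\tau\le2^{p/(2-p)}\tau_1$. Take $\omega$ from Lemma 4.2 and put $\theta=\omega\tau$. Then $2\sqrt{\ln j}\le\theta\le\sqrt s$.

For $z\in\{\pm1\}^s$, let $u=s^{-1/2}\sum_lz_l$ and $h(z)=\cos(\theta u)$. Under $\nu_+$ or $\nu_-$, the rows of $Z$ are independent, each with the respective density
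$$1\pm\tfrac12(h-\mathbf Eh).$$

**A short sketch does not distinguish $\nu_+$ from $\nu_-$.** Let $\phi=\theta/\sqrt s\le1$. The function $h$ is the real part of $\prod_l(\cos\phi+iz_l\sin\phi)$. Therefore
$$\sum_R100^{-|R|}\hat h(R)^2\le\big(\cos^2\phi+\tfrac1{100}\sin^2\phi\big)^s\le e^{-\theta^2/2}\le j^{-2}.$$
Since $\operatorname{Stab}$ is multiplicative over independent rows, $\operatorname{Stab}(\nu_\pm)\le(1+j^{-2})^j\le e^{1/j}$.

Suppose that $I(X;\Pi)\le js/200$. For large $j$, Lemma 3.1 shows that the decoder's views under $\nu_+$ and $\nu_-$ are within $0.06$ in total variation.

**The distance distinguishes them.** Let $q(z)=\min_vQ_b(v)$ be the optimal cost of a block with signs $z$. Its means under the two row densities differ by $|\operatorname{Cov}(q,h)|$, where the covariance is taken for uniform $z$.

We estimate this covariance by replacing $u$ with $G$. By the Berry–Esseen theorem and Hoeffding's inequality,
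$$|\mathbf{Pr}[u\le x]-\mathbf{Pr}[G\le x]|\le\min\{s^{-1/2},e^{-x^2/2}\}\le s^{-1/4}e^{-x^2/4}.$$
By Lemma 4.1(ii), the functions $\Phi(x)$, $\cos(\theta x)$ and $\Phi(x)\cos(\theta x)$ have derivatives bounded by $C\tau(1+x^2)$. Integration by parts shows that replacing $u$ with $G$ changes each of their expectations by $O(\tau s^{-1/4})$. These expectations are all $O(1)$. Lemmas 4.1(iii) and 4.2 now give
$$|\operatorname{Cov}(q,h)|\ge B\big(c\tau^{-\kappa-1}-C\tau s^{-1/4}\big)-C/s.$$
Since $s=\Omega(\tau^{17})$, both error terms are negligible for large $j$. Hence
$$|\operatorname{Cov}(q,h)|\ge g:=c_3B\tau^{-\kappa-1},$$
where the constant $c_3>0$ does not depend on $c_2$.

By (3.1), the means of $\operatorname{dist}(a,F)^p$ under $\nu_+$ and $\nu_-$ differ by at least $jg$. The row densities are at most $2$, so Lemma 4.1 bounds the variance of a block's cost by $CB^2$ under either one. Moreover $jg/(B\sqrt j)\to\infty$ as $j\to\infty$. By Chebyshev's inequality, $\operatorname{dist}(a,F)^p$ is within $jg/5$ of its mean with probability at least $0.99$.

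A correct output determines $\operatorname{dist}(a,F)^p$ up to an additive error $3\epsilon N=600\epsilon js$. We fix $c_2$ so small that this is at most $jg/5$. Comparing the estimate with the midpoint of the two means then identifies the distribution with probability at least $0.65$ in both cases. So the two views are at total variation distance at least $0.3$, a contradiction.

We conclude that $I(X;\Pi)>js/200$, which is the stated bound. □

The remaining terms of Table 1 come from the *index problem*. There the encoder holds $n$ bits and the decoder must recover a requested one. A single message needs $\Omega(n)$ bits for any constant success probability above $1/2$.

PROPOSITION 4.1. *For every $p\in[1,2]$, the distance problem needs $\Omega(j+1/\epsilon^2)$ bits.*

*Proof.* Let $a\in\{0,1\}^{j+1}$, and let $F$ be spanned by all coordinate vectors except $e_l$. Then $\operatorname{dist}(a,F)=a_l$, which gives $\Omega(j)$.

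For the second term we use the reduction of [11]. Using shared coins and no communication, the parties turn an index instance of length $n$ into strings $y,z\in\{0,1\}^{n'}$ with $n'=O(n)$. With probability $0.99$, their Hamming distance is at least $n'/2+\sqrt{n'}$ or at most $n'/2-\sqrt{n'}$, according to the requested bit.

Take $n=\lfloor c/\epsilon^2\rfloor$ and $L=\lceil n'/\epsilon\rceil$. Let $a=(y,L)$, and let $F$ be spanned by $(z,L)$. The optimal coefficient $v$ satisfies $|1-v|\le\|y-z\|/L$, so
$$(1-\epsilon)\|y-z\|\le\operatorname{dist}(a,F)\le\|y-z\|.$$
Since $\|y-z\|^p$ is the Hamming distance, the estimate reveals the requested bit when $c$ is small. □

*Proof.* [of Theorem 1.1(b)] Theorem 4.1 handles the nearest point problem. For the distance, combine Theorem 4.2 with Proposition 4.1. If $p=2$, or $j$ is bounded, or $\epsilon>(\ln j)^{-10}$, the proposition alone suffices. All instances have dimension and entries at most $(j/\epsilon)^C$. □

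## 5 Regression in the Turnstile Model

In this section both $a$ and $V$ arrive as a stream of additive updates to their entries, in arbitrary order. Entries stay bounded by $\Delta$. The nearest point problem becomes $\ell_p$ regression in $j$ variables, and the distance problem asks for its optimal cost.

THEOREM 5.1. *Let $T$ be the entry of Table 1 for either problem, and let $d,\Delta\ge(j/\epsilon)^C$. The one-pass turnstile space complexity of the problem is $\tilde\Theta(jT)$ bits. For finding a solution, the lower bound is $\Omega(j^2/\epsilon^2)$ if $p=1$ and $\Omega(j^2/\epsilon)$ if $p>1$.*

*Proof.* For the upper bound, maintain $Sa$ and $SV$ for the matrix $S$ of Theorem 1.1(a). The output depends only on these counters. For a fixed input, they can be computed in $\tilde O(jT)$ space while reading the columns of $S$ once, in order. As in [10], Nisan's generator [19] therefore supplies $S$ from a seed of $\tilde O(jT)$ bits.

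For the lower bound, the case $j=1$ follows from Section 4, since the memory state after reading $a$ is a sketch. Otherwise let $k=\lfloor j/2\rfloor$. Take independent hard points $a^{(1)},\dots,a^{(k)}$ for $k$-dimensional queries and accuracy $2\epsilon$, and let $A$ have these points as its columns. Stream $A$ first. Let $\Pi$ be the resulting memory state together with the algorithm's coins.

Given an index $l$ and a query matrix $V'$ with span $F'$, complete the stream to the instance
$$\min_{x,x'}\left\|\begin{pmatrix}A&-V'\\ \Lambda I_k&0\end{pmatrix}\begin{pmatrix}x\\x'\end{pmatrix}-\begin{pmatrix}0\\ \Lambda e_l\end{pmatrix}\right\|.$$
Here $\Lambda\le(j/\epsilon)^C$ is a fixed integer that is always at least $2\epsilon^{-1}\sum_t\|a^{(t)}\|$.

Let $D=\operatorname{dist}(a^{(l)},F')$. Choosing $x=e_l$ shows that the optimum is at most $D$. Any solution of cost at most $2D$ has $\|x-e_l\|_\infty\le2D/\Lambda$, and hence $\|Ax-a^{(l)}\|\le\epsilon D$. It follows that the optimum is at least $(1-\epsilon)D$. It also follows that every $(1+\epsilon)$-approximate solution satisfies
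$$\|a^{(l)}-V'x'\|\le(1+2\epsilon)D.$$
So for every $l$, the state $\Pi$ is a sketch of $a^{(l)}$ with accuracy $2\epsilon$. The other points act as private coins.

Let $X^{(1)},\dots,X^{(k)}$ be the sign vectors underlying the instances of Theorem 4.1 or 4.2. Since they are independent, the space is at least
$$I(X^{(1)},\dots,X^{(k)};\Pi)\ge\sum_{l=1}^kI(X^{(l)};\Pi).$$
This multiplies the bounds of those theorems by $k$. For the instances of Proposition 4.1, the $k$ points together encode an index instance that is $k$ times longer, so that bound is multiplied by $k$ as well. Combining the bounds as in the proof of Theorem 1.1(b) gives the result. □

## References

[1] A. Backurs, P. Indyk, I. Razenshteyn, and D. P. Woodruff. Nearly-optimal bounds for sparse recovery in generic norms, with applications to k-median sketching. *SODA*, 2016.

[2] F. Ban, V. Bhattiprolu, K. Bringmann, P. Kolev, E. Lee, and D. P. Woodruff. A PTAS for ℓ_p-low rank approximation. *SODA*, 2019.

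[3] T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 39, 2011.

[4] M. Charikar and E. Waingarten. Polylogarithmic sketches for clustering. arXiv:2204.12358, 2022.

[5] K. L. Clarkson and D. P. Woodruff. Numerical linear algebra in the streaming model. *STOC*, 2009.

[6] J. F. Doriguello and A. Montanaro. Exponential quantum communication reductions from generalizations of the Boolean hidden matching problem. *TQC*, 2020.

[7] D. Feldman, M. Monemizadeh, C. Sohler, and D. P. Woodruff. Coresets and sketches for high dimensional subspace approximation problems. *SODA*, 2010.

[8] D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz, and R. de Wolf. Exponential separations for one-way quantum communication complexity, with applications to cryptography. *STOC*, 2007.

[9] E. Giné and A. Guillou. On consistency of kernel density estimators for randomly censored data: rates holding uniformly over adaptive intervals. *Ann. Inst. H. Poincaré Probab. Statist.*, 37, 2001.

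[10] P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. *J. ACM*, 53(3), 2006.

[11] T. S. Jayram, R. Kumar, and D. Sivakumar. The one-way communication complexity of Hamming distance. *Theory of Computing*, 4, 2008.

[12] D. M. Kane, J. Nelson, and D. P. Woodruff. On the exact space complexity of sketching and streaming small norms. *SODA*, 2010.

[13] O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the L_r norm of a regression function. *Probab. Theory Related Fields*, 113, 1999.

[14] Y. Li, H. Lin, and D. P. Woodruff. ℓ_p-regression in the arbitrary partition model of communication. *COLT*, 2023.

[15] Y. Li, H. Lin, and D. P. Woodruff. Optimal sketching for residual error estimation for matrix and vector norms. arXiv:2408.08494, 2024.

[16] Y. Li, R. Wang, and D. P. Woodruff. Tight bounds for the subspace sketch problem with applications. arXiv:1904.05543, 2019.

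[17] P. Massart and É. Nédélec. Risk bounds for statistical learning. *Ann. Statist.*, 34, 2006.

[18] C. Musco, C. Musco, D. P. Woodruff, and T. Yasuda. Active linear regression for ℓ_p norms and beyond. *FOCS*, 2022.

[19] N. Nisan. Pseudorandom generators for space-bounded computation. *Combinatorica*, 12, 1992.

[20] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[21] T. Sarlós. Improved approximation algorithms for large matrices via random projections. *FOCS*, 2006.

[22] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[23] E. Verbin and W. Yu. The streaming complexity of cycle counting, sorting by reversals, and other problems. *SODA*, 2011.
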